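\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fU}{\mathfrak U}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\uT}{\underline{T}}
\newcommand{\wS}{\widetilde S_m}
\DeclareMathOperator{\Hom}{Hom}
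\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Gl}{Gl}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}

\title{A Littlewood--Richardson Rule for the Feedback Matrices\\ in the General Pole Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(F,G)$ be a controllable complex pair with at least two inputs. The gains $K$ for which $F+GK$ has prescribed invariant polynomials form a subvariety of a Grassmannian. We compute the cohomology class of its closure, for all controllability indices and all invariant polynomials. The coefficients count the Littlewood--Richardson fillings for a product of square shapes that satisfy a majorization condition of Rosenbrock type. As a consequence, we decide when a given similarity class can be assigned by complex static \emph{output} feedback to a plant that is generic among those with given controllability indices, and we count the gains when they are finite in number. For real data, the same condition decides whether the plants admitting a real gain have nonempty interior in that family.
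\end{abstract}

\section{Introduction}

Consider a linear system
\[
\dot x=Fx+Gu,\qquad y=Hx,
\]
with $n$ states, $m$ inputs and $p$ outputs, where $(F,G)$ is controllable with controllability indices $k=(k_1\ge\dots\ge k_m)$. Let $\ua:\alpha_1\mid\dots\mid\alpha_n$ be monic polynomials whose degrees add up to $n$, and put $d=(\deg\alpha_n,\dots,\deg\alpha_1)$. The \emph{general pole assignment problem} concerns the set
\[
\HH_{(F,G)}=\{K:\ F+GK\text{ has invariant polynomials }\ua\}.
\]
By Rosenbrock's theorem \cite{Ro70}, this set is nonempty if and only if $k$ is majorized by $d$. Baraga\~na, Puerta and Zaballa \cite{BPZ25} showed, for real data, that it is then a manifold of dimension $mn-N$, where $N=\sum w_l^2$ and $w=(w_1,\dots,w_L)$ is the conjugate partition of $d$. They also identified it with an orbit space of truncated observability matrices and constructed local coordinates.

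The dimension does not depend on $k$, and it does not tell us whether $\HH_{(F,G)}$ contains a gain satisfying further constraints. The basic constraint is $K=K_0H$, which says that only the output is measured. Brockett and Byrnes \cite{BB81} used Schubert calculus to count the complex gains $K_0$ that assign a characteristic polynomial to a generic plant with $n=mp$. Ravi, Rosenthal and Wang \cite{RRW96} did the same for dynamic compensators. Over the reals, $n<mp$ suffices for generic plants \cite{Wa92}, whereas $n=mp$ may not \cite{EG02}. These results concern the characteristic polynomial only, and a generic plant has $k_1-k_m\le1$. For invariant polynomials there are sufficient conditions that use dynamic compensators \cite{RH78}.

Our aim is a theorem that covers every $k$ and every $\ua$, as Rosenbrock's does. Over $\CC$, the row space of $[-K\ \ I_m]$ is a point of $\Gr(m,n+m)$. We prove, for $m\ge2$, that the closure of $\HH_{(F,G)}$ has class
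\begin{equation}\label{eq.intro}
\big[\overline{\HH}_{(F,G)}\big]=\sum_{\uT:\ k\,\prec\,\kappa(\uT)}\sigma_{\lambda(\uT)}
\end{equation}
(Theorem \ref{th.main}). Here $\uT$ runs over the objects that the Littlewood--Richardson rule attaches to the product of the squares $w_l\times w_l$, $\sigma_{\lambda(\uT)}$ is the Schubert class that $\uT$ contributes to that product, and $\kappa(\uT)$ is computed from $\uT$ by an explicit sorting procedure. Thus each term of the product has its own Rosenbrock inequalities.

It follows that a generic complex plant with controllability indices $k$ can be given the invariant polynomials $\ua$ by static output feedback if and only if some partition $\lambda(\uT)$ in \eqref{eq.intro} has at most $p$ columns (Theorem \ref{th.output}). For $p=n$ this is equivalent to Rosenbrock's condition. For $k_1-k_m\le1$, $d=(n)$ and $n=mp$, the number of gains is that of Brockett and Byrnes. For other indices, the ordinary product of Schubert classes can give the wrong answer. For instance, if $n=8$ and $m=p=4$, the generic number of gains with $(F+GK_0H)^4=0$ is $6$, $3$, $1$ or $0$ according as $k$ is $(2,2,2,2)$, $(3,2,2,1)$, $(3,3,1,1)$ or $(4,2,1,1)$. Rosenbrock's inequalities and the parameter count do not distinguish these four cases.

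Several of our tools come from elsewhere. The use of vector bundles on $\PP^1$ goes back to Martin and Hermann \cite{MH78}. The algebra of Section \ref{sec.affine} is that of Demazure \cite{De74} and Kostant and Kumar \cite{KK90}, in the affine form used in \cite{LSS10}. The elements $A_w$ below are specializations of difference operators studied in \cite{DK18}. Lemma \ref{le.fT} uses the correspondence between Grassmann necklaces and bounded affine permutations (see \cite{KLS13}), whose connection with promotion of tableaux is due to Lam \cite{La19}. Proposition \ref{pr.identity} is closely related to \cite{HL15,La19}, but we prove it directly. The main new step is Proposition \ref{pr.gamma}: the cohomology classes of certain closures of sets of isomorphisms obey the recursion known from $K$-theoretic Schubert calculus.

Section \ref{sec.prelim} fixes the notation and collects known facts. Section \ref{sec.type} defines $\kappa(\uT)$ and establishes its combinatorial properties. Section \ref{sec.geom} contains the geometric recursion, and Section \ref{sec.class} the proof of \eqref{eq.intro}. Output feedback is treated in Section \ref{sec.output}, which ends with the example above.

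\section{Notation and Preliminary results}\label{sec.prelim}

The ground field is $\CC$ unless stated otherwise, $n\ge1$ and $m\ge2$. We allow $k_m=0$.

\subsection{Partitions and the Weyr characteristic}

For nonincreasing sequences of integers, $a\prec b$ means that $a$ and $b$ have the same sum and that no partial sum of $a$ exceeds the corresponding one of $b$. We write $[a,b]=\{a,\dots,b\}$.

Let $M=\bigoplus_i\CC[s]/(\alpha_i)$, also regarded as a torsion sheaf on $\PP^1$ supported away from $\infty$. The partition $w=(w_1\ge\dots\ge w_L>0)$ is the union of the Weyr characteristics of the roots of $\alpha_n$. Choose $z_1,\dots,z_L$ so that the $w_l$ with $z_l=z$ form the Weyr characteristic of $z$, and put $P_l=(s-z_1)\cdots(s-z_l)$. For a $\CC[s]$-module $M'$ of dimension $n$,
\begin{equation}\label{eq.weyr}
M'\cong M\iff \dim M'/P_lM'=w_1+\dots+w_l,\quad 1\le l\le L.
\end{equation}

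\subsection{Feedback matrices as points of a Grassmannian}

Let $\OO$ be the structure sheaf of $\PP^1$, $\E=\bigoplus_j\OO(k_j)$ and $W=H^0(\E)=\bigoplus_j\CC[s]_{\le k_j}$. The $\CC[s]$-module $\ker[sI-F\ \ {-G}]$ has a basis matrix $\begin{bsmallmatrix}X\\U\end{bsmallmatrix}$ such that $\ell\mapsto\ell\begin{bsmallmatrix}X\\U\end{bsmallmatrix}$ identifies $\CC^{1\times(n+m)}$ with $W$, and the rows $(*,0)$ with $\bigoplus_j\CC[s]_{<k_j}$. In Brunovsky form, the nonzero entries of its $j$-th column are $1,s,\dots,s^{k_j}$. The general case follows by feedback equivalence.

Since $[sI-F\ \ {-G}]$ is onto, the cokernel of $\begin{bsmallmatrix}sI-F&-G\\-K&I\end{bsmallmatrix}$ is isomorphic both to that of $sI-F-GK$ and to that of $U-KX$. Moreover, a subspace $S\in\Gr(m,W)$ is the row space of some $[-K\ \ I]$ exactly when $S\otimes\OO\to\E$ is invertible at $\infty$. Therefore
\begin{equation}\label{eq.H}
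\HH_{(F,G)}=\{S\in\Gr(m,W):\ \coker(S\otimes\OO\to\E)\cong M\}.
\end{equation}
The Schubert class $\sigma_\lambda$ is the Schur polynomial $s_\lambda(x_1,\dots,x_m)$ in the Chern roots of the dual tautological bundle. On $\Gr(m,m+p)$, the $\sigma_\lambda$ with at most $m$ parts and $\lambda_1\le p$ form a basis of the cohomology, and the others vanish \cite{Fu97}.

\subsection{Affine permutations}\label{sec.affine}

Let $\wS$ be the group of bijections $f:\ZZ\to\ZZ$ with $f(i+m)=f(i)+m$. It contains $S_m$, the shift $\pi(i)=i+1$, the periodic transpositions $\tau_j$ of $j$ and $j+1$, and the translations $t_\mu(i)=i+m\mu_i$ ($1\le i\le m$, $\mu\in\ZZ^m$). We write $t_I$ when $\mu$ is the indicator vector of $I\subset[1,m]$. Every $f$ has a reduced expression $\pi^e\tau_{j_1}\cdots\tau_{j_r}$. In the Bruhat order, $f\tau_j<f$ if and only if $f(j)>f(j+1)$.

The \emph{type} $\kappa(f)$ is the nonincreasing rearrangement of the numbers $\lfloor(f(i)-1)/m\rfloor$, $1\le i\le m$. Equivalently, $f\in S_mt_{\kappa(f)}S_m$. We use two standard facts (\cite[Ch.~2]{BB05}, \cite{Lu83}).
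\begin{itemize}
\item[(B1)] If $f\tau_j<f$, then $v\le f$ if and only if $\min(v,v\tau_j)\le f\tau_j$.
\item[(B2)] If $v$ is the shortest element of $S_mt_kS_m$, then $v\le f$ if and only if $k\prec\kappa(f)$.
\end{itemize}

Let $R=\mathbb Q(x_1,\dots,x_m)$, with subscripts read modulo $m$. The twisted group algebra $\mathbb K=\bigoplus_{f\in\wS}Rf$ has the relations $fx_i=x_{f(i)}f$. Its elements
\[
D_j=\frac{x_j}{x_j-x_{j+1}}-\frac{x_{j+1}}{x_j-x_{j+1}}\,\tau_j
\]
satisfy $D_j^2=D_j=\tau_jD_j$, $\pi D_j=D_{j+1}\pi$ and the braid relations \cite{De74,KK90}. Hence $D_f=\pi^eD_{j_1}\cdots D_{j_r}$ does not depend on the reduced expression, and $D_fD_g=D_{f\star g}$. The \emph{Demazure product} $\star$ is associative, with $\tau_j\star f=\max(f,\tau_jf)$ and $f\star\tau_j=\max(f,f\tau_j)$. For the longest element of $S_m$ one obtains
\begin{equation}\label{eq.D0}
D_\circ=\sum_{\varsigma\in S_m}\ \prod_{a<b}\frac{x_{\varsigma(a)}}{x_{\varsigma(a)}-x_{\varsigma(b)}}\ \varsigma,
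\end{equation}
and $\varsigma D_\circ=D_\circ$ for all $\varsigma\in S_m$. For an integer $1\le w\le m$ put
\begin{equation}\label{eq.A}
A_w=\sum_{I\subset[1,m],\ |I|=w}\ \frac{\prod_{i\in I}x_i^m}{\prod_{i\in I,\,j\notin I}(x_i-x_j)}\ t_I .
\end{equation}
Translations act trivially on $R$, and conjugation by $\wS$ permutes the terms of \eqref{eq.A}. So $A_w$ is central in $\mathbb K$.

\subsection{Tableaux}

Let $B_w$ be the set of semistandard tableaux of shape $w\times w$ with entries in $[1,m]$. For a tableau $T$, let $x^T$ be the product of the $x_i$ over its entries. The \emph{word} of $T$ lists its columns from left to right, each from bottom to top. The word of a sequence $\uT=(T_1,\dots,T_L)$ is the concatenation of the words of its members, and $x^{\uT}=\prod x^{T_l}$.

Regard each letter $j+1$ as an opening bracket and each $j$ as a closing one. The unmatched letters form a subword $j^{\,r-i}(j+1)^i$. Letting $i$ run from $0$ to $r$ gives the \emph{$j$-string} of the word; the matched pairs do not change along it. A word is \emph{Yamanouchi} if it has no unmatched $j+1$ for any $j<m$. Its content is then a partition $\lambda(\uT)$. We use the following form of the Littlewood--Richardson rule \cite{BS17}: if a subset of $B_{w_1}\times\dots\times B_{w_L}$ is a union of $j$-strings for each $1\le j<m$, then the sum of its monomials $x^{\uT}$ equals the sum of $s_{\lambda(\uT)}$ over its Yamanouchi elements.

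For $T\in B_w$ put $T^{(1)}=T$. Obtain $T^{(a+1)}$ from $T^{(a)}$ by erasing the entries $a$, rectifying by jeu de taquin, and writing $a+m$ in the vacated cells. Thus $T^{(a)}$ has entries in $[a,a+m-1]$ and monomial $x^T$. Promotion of rectangular tableaux has order dividing $m$ (see \cite{Sh02}), that is, $T^{(a+m)}=T^{(a)}+m$. This defines $T^{(a)}$ for all $a\in\ZZ$.

Jeu de taquin preserves the Knuth class of the restriction of a word to an interval of letters, and it commutes with moving along strings. So the $j$-string of $T$ is defined for every $j\in\ZZ$, depends only on $j$ modulo $m$, and can be computed in any $T^{(a)}$ with $j+2-m\le a\le j$.

\section{The type of a sequence of square tableaux}\label{sec.type}

For $T\in B_w$, let $I_a$ be the first column of $T^{(a)}$ and $J_b$ the last column of $T^{(b-m+1)}$.

\begin{lemma}\label{le.fT}
If $a\notin I_a$ then $I_{a+1}=I_a$; in this case put $f_T(a)=a$. If $a\in I_a$ then $I_{a+1}$ is obtained from $I_a$ by replacing $a$ with a new element; call it $f_T(a)$. The map $f=f_T$ belongs to $\wS$, satisfies $a\le f(a)\le a+m$, and
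\begin{equation}\label{eq.IJ}
I_a=\{f(i):\ i<a\le f(i)\},\qquad J_b=\{i:\ i\le b<f(i)\}.
\end{equation}
\end{lemma}

\begin{pf}
If $a\notin I_a$, nothing is erased. Otherwise only the last slide meets the first column. It moves some entries of that column up, and the resulting hole is filled from the second column or by $a+m$. This proves the assertions on $I_{a+1}$ and the bounds on $f$. Periodicity is clear.

An integer $c$ is not in $I_{c-m}$, and once it has entered the first column it stays there until it is erased. If $c\in I_c$, then $c=f(i)$ for exactly one $i<c$, and $f(c)>c$. If $c\notin I_c$, its only preimage is $c$. So $f$ is bijective and the first formula holds.

Let $b-m<c\le b$. The maximal length of a strictly decreasing subword with letters in $[c,b]$ is a Knuth invariant, so it is the same for $T^{(c)}$ and $T^{(b-m+1)}$. These letters fill a straight shape in the first tableau and a rotated straight shape in the second. Hence
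\[
|J_b\cap[c,b]|=|I_c\cap[c,b]|=\#\{i<c:f(i)\in[c,b]\}=\#\{i\in[c,b]:f(i)>b\}.
\]
As $c$ varies, this gives the second formula.
\end{pf}

\begin{definition}
The \emph{type} of $\uT\in B_{w_1}\times\dots\times B_{w_L}$ is $\kappa(\uT)=\kappa(f_{T_1}\star\dots\star f_{T_L})$. We denote by $c^{\lambda}_{w,k}$ the number of Yamanouchi sequences $\uT$ with $\lambda(\uT)=\lambda$ and $k\prec\kappa(\uT)$.
\end{definition}

\begin{remark}\label{re.sort}{\rm
The type is computed by sorting. Write the $f_{T_l}$ as reduced words, concatenate them, and apply the letters from right to left to $\mu=(0,\dots,0)$. The letter $\tau_j$, $1\le j<m$, puts $\mu_j,\mu_{j+1}$ in nondecreasing order, and $\pi$ replaces $\mu$ by $(\mu_m+1,\mu_1,\dots,\mu_{m-1})$. These are the actions of $\star$ on the cosets $t_\mu S_m$, so the final $\mu$ is a rearrangement of $\kappa(\uT)$. For a single box with entry $a$, $f_T=\tau_{a-1}\cdots\tau_1\pi\tau_{m-1}\cdots\tau_a$.}
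\end{remark}

Fix $j$ and write $\tau=\tau_j$. Call $T$ \emph{inert} if $f_T$ commutes with $\tau$. In the next statement, $\tau^{[P]}$ is $\tau$ if $P$ holds and the identity otherwise.

\begin{lemma}\label{le.string}
An inert tableau has no unmatched letters $j$, $j+1$. For any other $j$-string $T_0,\dots,T_r$ of $B_w$, there is $g\in\wS$ such that
\[
f_{T_i}=\tau^{[i=r]}\star g\star\tau^{[i=0]},\qquad 0\le i\le r.
\]
\end{lemma}

\begin{pf}
By the bounds in Lemma \ref{le.fT}, $T$ is inert if and only if $f_T$ either fixes both $j$ and $j+1$ or adds $m$ to both. In the first case these letters do not occur. In the second they lie in $I_{j+2-m}$, so they fill the last two rows of $T^{(j+2-m)}$. In both cases nothing is unmatched.

Now take a string with no inert member, and put $f_i=f_{T_i}$. We claim that
\begin{equation}\label{eq.desc}
\tau f_r<f_r,\qquad f_0\tau<f_0 .
\end{equation}
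Suppose that $f_r^{-1}(j)<f_r^{-1}(j+1)$. Since $T_r$ is not inert, some $a\in[j+2-m,j]$ satisfies $f_r^{-1}(j)<a\le f_r^{-1}(j+1)$. By \eqref{eq.IJ}, the first column of $T_r^{(a)}$ contains $j$ but not $j+1$. This $j$ is unmatched, which is impossible in $T_r$. Similarly, if $f_0(j)<f_0(j+1)$, some $b\in[j+1,j+m-1]$ satisfies $f_0(j)\le b<f_0(j+1)$. Then $J_b$ contains $j+1$ but not $j$, so $T_0$ has an unmatched $j+1$. This proves \eqref{eq.desc}. If $r=0$ we can take $g=f_0$.

Let $r\ge1$. In each $T^{(a)}$ with $j+2-m\le a\le j$, the step from $T_i$ to $T_{i+1}$ changes the last unmatched $j$ into $j+1$. If this letter is in the first column, it is the first $j$ of the word, and so $i+1=r$. If it is in the last column, it becomes the last $j+1$ of the word, and so $i=0$. By \eqref{eq.IJ}, the $I_a$ with $a\not\equiv j+1$ determine $f\langle\tau\rangle$, and the $J_b$ with $b\not\equiv j$ determine $\langle\tau\rangle f$. Therefore
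\[
f_i\in f_0\langle\tau\rangle\quad(i<r),\qquad f_i\in\langle\tau\rangle f_r\quad(i>0).
\]
Also, the numbers $\#\{c<a:f_i(c)>b\}$ with $a\not\equiv j+1$ and $b\not\equiv j$ do not depend on $i$. They determine $|f_i(P)\cap Q|$ for all orbits $P,Q$ of $\tau$ on $\ZZ$, hence the double coset $\langle\tau\rangle f_i\langle\tau\rangle$. So $f_0\langle\tau\rangle\cap\langle\tau\rangle f_r$ is nonempty. It consists of a single element $g$, because $f_0$ does not commute with $\tau$. Thus $f_i=g$ for $0<i<r$, and \eqref{eq.desc} gives $f_0=g\star\tau$ and $f_r=\tau\star g$.
\end{pf}

\begin{proposition}\label{pr.crystal}
For $1\le j<m$, the type $\kappa(\uT)$ is constant on each $j$-string of $B_{w_1}\times\dots\times B_{w_L}$.
\end{proposition}

\begin{pf}
Since $\tau\in S_m$, it is enough to show that $\tau\star f_{T_1}\star\dots\star f_{T_L}\star\tau$ is constant. Each $T_l$ stays in its own string. Inert factors do not change, and they commute with $\tau$ for the product $\star$. Write the other factors as in Lemma \ref{le.string}, and let $T,T'$ be consecutive among them. A factor $\tau$ appears between their elements $g$ and $g'$ exactly when $T$ by itself has no unmatched $j+1$, or $T'$ by itself has no unmatched $j$. This says that no letter of $T$ is matched with a letter of $T'$ in the whole word, a condition that is constant along the string.
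\end{pf}

\begin{proposition}\label{pr.identity}
If $w_1\le m$, then in $\mathbb K$
\[
A_{w_1}\cdots A_{w_L}D_\circ=\sum_{\uT\in B_{w_1}\times\dots\times B_{w_L}}x^{\uT}\,D_{f_{T_1}\star\dots\star f_{T_L}}\,D_\circ .
\]
\end{proposition}

\begin{pf}
Fix an integer $1\le w\le m$ and let $Z=\sum_{T\in B_w}x^TD_{f_T}$. Conjugation by $\pi$ permutes the terms of $Z$ by promotion, so $Z$ commutes with $\pi$.

We show that the part of $Z$ coming from one $j$-string commutes with $D=D_j$. If $r=0$, the monomial is symmetric in $a=x_j$ and $b=x_{j+1}$, and $D_{f_T}$ commutes with $D$ by Lemma \ref{le.string}. If $r\ge1$, that part is a symmetric monomial times
\[
\Theta=a^rD_gD+hD_g+b^rDD_g,\qquad h=\sum_{0<i<r}a^{r-i}b^i .
\]
The definition of $D$ gives $Da^r=b^rD+a^r+h$, $Dh=hD$ and $Db^rD=-hD$. Hence
\[
D\Theta=(a^r+h)D_gD+b^rDD_gD=\Theta D.
\]
Thus $Z$ commutes with every $D_f$.

Next we prove that $ZD_\circ=A_wD_\circ$. Let $\varsigma_I$ be the shortest element of $S_m$ mapping $[1,w]$ onto $I$. If $T$ has first column $I$, then $f_T\in t_IS_m$ by \eqref{eq.IJ}, and the shortest element of this coset is $\varsigma_I\pi^w$. So $D_{f_T}D_\circ=D_{\varsigma_I}t_{[1,w]}D_\circ$, and
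\[
ZD_\circ=\sum_{|I|=w}\beta_I\,t_ID_\circ
\]
for unique $\beta_I\in R$. As $ZD_\circ=D_\circ Z$ is fixed by left multiplication by $S_m$, we have $\beta_{\varsigma(I)}=\varsigma(\beta_I)$. It is therefore enough to compute $\beta_I$ for $I=[m-w+1,m]$.

The element $D_\varsigma$ involves only permutations $\le\varsigma$. Hence only the tableau with first column $I$ contributes, through the coefficient of $\varsigma_I$ in $D_{\varsigma_I}$. That tableau has monomial $\prod_{i\in I}x_i^w$, and that coefficient is the product over the inversions, $\prod_{i\in I,\,j\notin I}x_i/(x_i-x_j)$. Their product is the coefficient in \eqref{eq.A}.

Finally, since $A_w$ is central, for $c\in R$ and $f\in\wS$ we get
\[
A_w\,cD_fD_\circ=cD_fZD_\circ=cZD_fD_\circ=\sum_{T\in B_w}c\,x^TD_{f_T\star f}D_\circ .
\]
The proposition follows by induction on $L$.
\end{pf}

\section{Limits of isomorphisms of vector bundles}\label{sec.geom}

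A \emph{flagged bundle} $E$ is a chain $(E_c)_{c\in\ZZ}$ of vector bundles of rank $m$ on $\PP^1$ such that $E_{c-1}\subset E_c$, the quotient $E_c/E_{c-1}$ has length one and is supported at $\infty$, and $E_{c+m}=E_c(\infty)$. It amounts to the bundle $E_m$ with a complete flag in its fibre at $\infty$. Morphisms are required to preserve the chains. Flagged bundles form a smooth algebraic stack $\fP$. Its open substacks of finite type are quotient stacks, and we use their Chow rings and the localization formula as in \cite{EG98a,EG98b}.

Let $e_1,\dots,e_m$ be the standard basis of $\CC[s]^m$, and put $e_{i+rm}=s^re_i$ for $r\in\ZZ$. For $u\in\wS$, let $E^u_c$ be the bundle that equals $\CC[s]^m$ on the affine line and is generated at $\infty$ by the $e_{u(b)}$ with $b\le c$. Then $E^u$ is a flagged bundle and $E^u_m\cong\bigoplus_i\OO(\kappa_i(u))$. By Grothendieck's splitting theorem and the Bruhat decomposition, every flagged bundle is isomorphic to some $E^u$. Writing $c_i=u^{-1}(i)$, the map $\psi\mapsto(\psi(e_i))_i$ gives
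\begin{equation}\label{eq.hom}
\Hom(E^u,E)=\bigoplus_{i=1}^mH^0(E_{c_i}).
\end{equation}
The diagonal torus $\TT$ acts on $E^u$. We normalize weights so that the dual of $\CC e_i$ has weight $x_i$. A class on $\fP$ restricts at $E^u$ to a polynomial in $x_1,\dots,x_m$.

Fix a flagged bundle $E$, and consider the stack of pairs $(E',\psi)$ with $\psi\in\Hom(E',E)$. The pairs in which $\psi$ is an isomorphism form a single open point without automorphisms. Let $\fC_E$ be its closure, an integral stack of dimension $0$.

Over an open substack $\fU\subset\fP$ of finite type, the stack of pairs embeds linearly in a vector bundle $\W$. For example, we may restrict $\psi$ to a divisor $\Delta$ of large degree in the affine line. So $\fC_E$ has a class in $A^*(\W)=A^*(\fU)$. For $E^u\in\fU$ define
\begin{equation}\label{eq.gamma}
\nu_E(u)=\frac{[\fC_E]|_{E^u}}{e(\W)|_{E^u}},\qquad
\gamma_E(u)=\nu_E(u)\prod_{i=1}^mx_i^{\chi(E^u_{c_i})},
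\end{equation}
where $e(\W)$ is the top Chern class and $\chi$ the Euler characteristic.

These elements of $R$ do not depend on the choices. Indeed, given linear embeddings $\iota,\iota'$ in $\W,\W'$, the embeddings $(\iota,t\iota')$ and $(t\iota,\iota')$, $t\in\CC$, show that $[\iota\fC_E]\,e(\W')=[\iota'\fC_E]\,e(\W)$. The same argument applies after a smooth base change. We extend $\gamma_E$ to a left $R$-linear map $\mathbb K\to R$.

\begin{lemma}\label{le.codim}
The locus in $\fC_E$ where $\psi$ induces the zero map $E'_c/E'_{c-1}\to E_c/E_{c-1}$ for both $c=j$ and $c=j+1$ has codimension at least $2$.
\end{lemma}

\begin{pf}
An open substack of finite type has finitely many points, so we may fix $E'=E^u$. If $\fC_E$ has a point over $E^u$, then $h^0(E_c)\le h^0(E^u_c)$ for all $c$, by semicontinuity. The hypothesis says that $\psi(e_i)\in H^0(E_{c_i-1})$ for two values of $i$. For each of them,
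\[
h^0(E_{c_i-1})\le h^0(E^u_{c_i-1})=h^0(E^u_{c_i})-1.
\]
By \eqref{eq.hom}, applied to $E$ and to $E^u$, such maps $\psi$ form a space of dimension at most $\dim\Aut(E^u)-2$. Its quotient by $\Aut(E^u)$ has dimension at most $-2$.
\end{pf}

\begin{lemma}\label{le.rec}
Let $v\in\wS$ and $v'=\min(v,v\tau_j)$. Then $\gamma_{E^v}(zD_j)=\gamma_{E^{v'}}(z)$ for all $z\in\mathbb K$.
\end{lemma}

\begin{pf}
Forgetting the terms of index $c\equiv j\pmod m$ defines a $\PP^1$-bundle $\rho:\fP\to\bar\fP$. Its fibre through $E$ is the pencil of lines $\ell$ in $E_{j+1}/E_{j-1}$. Let $\bar E=\rho(E^v)=\rho(E^{v'})$, and let $E(\ell)$ be the flagged bundle over $\bar E$ given by $\ell$.

All but at most one of the $E(\ell)$ are isomorphic to $E^{v'}$. In fact, $v'(j)<v'(j+1)$, so the elementary transformation $e_{v'(j)}\mapsto e_{v'(j)}+te_{v'(j+1)}$ is an automorphism of $\CC[s]^m$. It preserves $\bar E$, and it moves the line of $E^{v'}$ through the pencil minus one point as $t$ runs over $\CC$.

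Define $\bar\fC$ as the closure of the isomorphisms onto $\bar E$. We work over an open substack of finite type of $\bar\fP$, with the bundle $\W$ given by a divisor $\Delta$; this bundle is defined on $\bar\fP$. The map $\fC_{E^v}\to\bar\fC$ is representable, proper and birational, so
\begin{equation}\label{eq.push}
\rho_*[\fC_{E^v}]=[\bar\fC].
\end{equation}
On $\bar\fC$, the morphism $\psi$ induces a map of planes
\[
\theta:E'_{j+1}/E'_{j-1}\longrightarrow\bar E_{j+1}/\bar E_{j-1}.
\]
The preimage in $\fC_{E^v}$ of the locus $\theta=0$ lies in the locus of Lemma \ref{le.codim}. Hence $\theta$ does not vanish on any divisor of $\bar\fC$.

Given $\ell$, restrict $\theta$ to $E'_j/E'_{j-1}$ and reduce it modulo $\ell$. This is a section of $(E'_j/E'_{j-1})^\vee$ on the integral stack $\rho^{-1}(\bar\fC)$. Over the open point of $\bar\fC$ it has one simple zero, whose closure is $\fC_{E(\ell)}$. Any other component of its zero divisor is the preimage of a boundary divisor of $\bar\fC$ on which the image of $\theta$ lies in $\ell$. There are finitely many boundary divisors, and $\theta\ne0$ on each, so this happens for finitely many $\ell$ only. Taking $\ell$ general, we obtain
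\begin{equation}\label{eq.cut}
[\fC_{E^{v'}}]=c_1\big((E'_j/E'_{j-1})^\vee\big)\cdot\rho^*[\bar\fC].
\end{equation}

Put $a=x_{u(j)}$ and $b=x_{u(j+1)}$. The fibre of $\rho$ through $E^u$ has fixed points $E^u$ and $E^{u\tau_j}$, with tangent weights $a-b$ and $b-a$. The Chern class in \eqref{eq.cut} restricts to $a$ at $E^u$. So \eqref{eq.push} and \eqref{eq.cut} yield
\[
\nu_{E^{v'}}(u)=a\,\frac{\nu_{E^v}(u)-\nu_{E^v}(u\tau_j)}{a-b}.
\]
Replacing $u$ by $u\tau_j$ raises by one the index $c_i\equiv j$ and lowers by one the index $c_i\equiv j+1$. It thus multiplies the monomial in \eqref{eq.gamma} by $a/b$. Therefore
\[
\gamma_{E^{v'}}(u)=\frac{a\,\gamma_{E^v}(u)-b\,\gamma_{E^v}(u\tau_j)}{a-b}=\gamma_{E^v}(uD_j),
\]
and the lemma follows by linearity.
\end{pf}

\begin{proposition}\label{pr.gamma}
Let $v$ be the shortest element of $S_mt_kS_m$. For $f\in\wS$, the value $\gamma_{E^v}(D_f)$ is $1$ if $k\prec\kappa(f)$, and $0$ otherwise.
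\end{proposition}

\begin{pf}
Let $f=\pi^e\tau_{j_1}\cdots\tau_{j_r}$ be reduced. Apply Lemma \ref{le.rec} for $j_r,\dots,j_1$ in turn. We get $\gamma_{E^v}(D_f)=\gamma_{E^{v^*}}(\pi^e)$, where $v^*$ is obtained from $v$ by successive operations $v\mapsto\min(v,v\tau_j)$. Like $v$, the element $v^*$ is the shortest in its coset $S_mv^*$. By (B1) and (B2), $v^*=\pi^e$ if and only if $k\prec\kappa(f)$.

The flagged bundles $E'$ with $E'_{m-e}$ trivial form an open substack whose only point is $E^{\pi^e}$. It contains $E^{v^*}$ if and only if $v^*\in S_m\pi^e$, that is, $v^*=\pi^e$. If this fails, $\fC_{E^{v^*}}$ is empty over that substack, and the value is $0$.

If it holds, $\fC_{E^{v^*}}$ is there the whole vector bundle with fibre $\Hom(E^{\pi^e},E^{\pi^e})$. By \eqref{eq.hom}, the weight $x_i$ occurs in this fibre with multiplicity $h^0(E^{\pi^e}_{c_i})$. Since $E^{\pi^e}_{c_i}\cong\OO^i\oplus\OO(-1)^{m-i}$, this multiplicity is the exponent in \eqref{eq.gamma}, and the value is $1$.
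\end{pf}

\section{The class of $\overline{\HH}_{(F,G)}$}\label{sec.class}

\begin{theorem}\label{th.main}
Let $(F,G)\in\CC^{n\times n}\times\CC^{n\times m}$, $m\ge2$, be controllable with controllability indices $k$. Let $\ua:\alpha_1\mid\dots\mid\alpha_n$ be monic polynomials of total degree $n$, and let $w$ be the conjugate of the partition formed by their degrees. Then $\HH_{(F,G)}$ is empty or irreducible of dimension $mn-N$, where $N=\sum w_l^2$, and in the cohomology of $\Gr(m,n+m)$
\[
\big[\overline{\HH}_{(F,G)}\big]=\sum_\lambda c^{\lambda}_{w,k}\,\sigma_\lambda .
\]
\end{theorem}

\begin{pf}
If $w_1>m$, then $M$ is not a quotient of $\E$ and $B_{w_1}$ is empty, so both sides vanish. Assume $w_1\le m$. Let $Y\subset\Hom(\OO^m,\E)$ be the set of maps with cokernel isomorphic to $M$. By \eqref{eq.H}, $\HH_{(F,G)}=Y/\Gl(m)$. Hence the $\TT$-equivariant class of $\overline Y$ is a symmetric polynomial that represents $[\overline\HH_{(F,G)}]$. We compute this polynomial.

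Let $\B$ be the variety of chains of bundles
\begin{equation}\label{eq.chain}
\G_L\subset\dots\subset\G_1\subset\G_0,\qquad \G_{l-1}/\G_l\cong\big(\CC[s]/(s-z_l)\big)^{w_l},
\end{equation}
with $\G_L=\OO^m$, together with a complete flag in the common fibre $\CC^m$ at $\infty$. It is a tower of Grassmann bundles, hence smooth and projective.

The bundle $\G_0$ and the flag define a morphism $[\B/\TT]\to\fP$, which is smooth. Indeed, the stack of all flagged chains \eqref{eq.chain} is also a tower of Grassmann bundles over $\fP$, built downwards from $\G_0$, and $[\B/\Gl(m)]$ is the open substack where $\G_L$ is trivial.

Let $E=E^v$ be as in Proposition \ref{pr.gamma}, and identify $E_m$ with $\E$. Let $C$ be the pull-back of $\fC_E$ to $\B$. Restriction of $\psi$ to $\G_L$ embeds $C$ in $\B\times\Hom(\OO^m,\E)$. By smoothness, $C$ is reduced and the locus $C^\circ$ where $\psi$ is an isomorphism is dense in it.

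A point of $C^\circ$ amounts to a chain \eqref{eq.chain} with $\G_0=\E$ and an isomorphism $\OO^m\cong\G_L$; the flag is determined by $\psi$. The chains with $\G_0=\E$ form an irreducible variety of dimension $\sum w_l(m-w_l)=mn-N$, in which triviality of $\G_L$ is an open condition. For such a chain, $M'=\E/\G_L$ satisfies
\[
P_lM'\subset\G_l/\G_L,\qquad 1\le l\le L.
\]
By \eqref{eq.weyr}, $M'\cong M$ if and only if all these inclusions are equalities. This is an open condition, and it holds for some chain because $M$ is a quotient of $\E$. When it holds, $\G_L$ determines the chain. Consequently, either $C$ and $Y$ are both empty, or $C$ is irreducible and maps birationally onto $\overline Y$. This proves the first assertion, and shows that $[\overline Y]$ is the push-forward of $[C]$.

We apply the localization formula on $\B$. A fixed point is given by subsets $I^1,\dots,I^L$ of $[1,m]$ with $|I^l|=w_l$, which record the summands enlarged at each step, and by a permutation $\varsigma\in S_m$, which records the flag. The product of its tangent weights is
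\[
\prod_{l}\ \prod_{i\in I^l,\,j\notin I^l}(x_i-x_j)\ \cdot\ \prod_{a<b}(x_{\varsigma(a)}-x_{\varsigma(b)}).
\]
Its flagged bundle is $E^u$, with $u=t_{I^1}\cdots t_{I^L}\varsigma=t_\mu\varsigma$. Here $\chi(E^u_c)=c+n$ and $c_i=\varsigma^{-1}(i)-m\mu_i$. The top Chern class of $\Hom(\OO^m,\E)$ is $\prod x_i^{n+m}$. By \eqref{eq.gamma}, the restriction of $[C]$ to the fixed point is
\[
\nu_E(u)\prod_ix_i^{n+m}=\gamma_E(u)\prod_ix_i^{m\mu_i}\prod_ax_{\varsigma(a)}^{m-a}.
\]
Dividing by the tangent weights, summing, and comparing with \eqref{eq.D0} and \eqref{eq.A}, we find
\[
[\overline Y]=\gamma_E(A_{w_1}\cdots A_{w_L}D_\circ).
\]
Multiplying $D_f$ on the right by $D_\circ$ does not change the type of $f$. So Propositions \ref{pr.identity} and \ref{pr.gamma} give\[
[\overline Y]=\sum_{\uT:\ k\prec\kappa(\uT)}x^{\uT}.
\]
By Proposition \ref{pr.crystal} the range of summation is a union of $j$-strings for each $1\le j<m$. Hence the sum equals $\sum_\lambda c^\lambda_{w,k}s_\lambda$.
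\end{pf}

\begin{remark}\label{re.ext}{\rm
\begin{itemize}
\item[(i)] If $k_1-k_m\le1$, the condition $k\prec\kappa(\uT)$ always holds, and the class is the product of the square Schubert classes. At the other extreme, fill the $i$-th row of every $T_l$ with $i$. This sequence is Yamanouchi and has type $d$, so it is counted precisely when Rosenbrock's inequalities hold.
\item[(ii)] By \eqref{eq.H}, $\HH_{(F,G)}$ is the image of the open subset of the vector space $\Hom(\E,M)$ formed by the surjections with kernel isomorphic to $\OO^m$. When $\rank G=m$, these are the invertible truncated observability matrices of \cite{BPZ25}, and the variety of chains with $\G_0=\E$ compactifies their complex orbit space. For real data, this description also shows that the real points of $\HH_{(F,G)}$ are Zariski dense.
\end{itemize}}
\end{remark}

\section{Assignment by static output feedback}\label{sec.output}

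Let $1\le p\le n$, and let $\Sigma_{k,p}$ be the set of triples $(F,G,H)$ such that $(F,G)$ is controllable with indices $k$ and $H\in\CC^{p\times n}$. It is the product of an orbit of the feedback group and a vector space, so it is a smooth irreducible variety. \emph{Generic} means belonging to a nonempty Zariski open subset of $\Sigma_{k,p}$, which may depend on $\ua$. Put
\[
\HH_{(F,G,H)}=\{K_0\in\CC^{m\times p}:\ F+GK_0H\text{ has invariant polynomials }\ua\}.
\]

\begin{theorem}\label{th.output}
Let $k$, $\ua$, $w$ and $N$ be as in Theorem \ref{th.main}, and consider the condition
\begin{equation}\label{eq.cond}
c^\lambda_{w,k}>0\quad\text{for some }\lambda\text{ with }\lambda_1\le p .
\end{equation}
\begin{itemize}
\item[(i)] For generic $(F,G,H)\in\Sigma_{k,p}$, the set $\HH_{(F,G,H)}$ is nonempty if and only if \eqref{eq.cond} holds. It then has pure dimension $mp-N$.
\item[(ii)] If $N=mp$, then for generic $(F,G,H)$ it has exactly $c^{(p,\dots,p)}_{w,k}$ points.
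\item[(iii)] Let $\ua$ be real. The real triples admitting a real $K_0\in\HH_{(F,G,H)}$ form a set with nonempty interior in $\Sigma_{k,p}(\mathbb R)$ if and only if \eqref{eq.cond} holds. If $N=mp$ and the number in (ii) is odd, every generic real triple admits one.
\end{itemize}
\end{theorem}

\begin{pf}
Let $(F_0,G_0)$ be the Brunovsky form with indices $k$. The map
\[
(P,Q,K_1,H)\mapsto\big(P^{-1}(F_0+G_0K_1)P,\ P^{-1}G_0Q,\ HP\big),
\]
with $P\in\Gl(n)$ and $Q\in\Gl(m)$, is a surjective submersion onto $\Sigma_{k,p}$, over $\CC$ and over $\mathbb R$. The matrices $P$ and $Q$ are changes of coordinates, so it suffices to consider the triples $(F_0+G_0K_1,G_0,H)$.

When $\rank H=p$, the row space $V$ of $\begin{bsmallmatrix}H&0\\-K_1&I\end{bsmallmatrix}$ ranges over a dense open subset of $\Gr(m+p,W)$, and $K_0\mapsto K_1+K_0H$ identifies the set of solutions with
\[
\HH_{(F_0,G_0)}\cap\Gr(m,V).
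\]
Apply Kleiman's transversality theorem \cite{Kl74} for the action of $\Gl(W)$. For general $V$, the intersection $\overline\HH_{(F_0,G_0)}\cap\Gr(m,V)$ is empty, or generically reduced of pure dimension $mp-N$. None of its components lies in the boundary of $\HH_{(F_0,G_0)}$. By Theorem \ref{th.main}, its class in $\Gr(m,V)$ is $\sum_{\lambda_1\le p}c^\lambda_{w,k}\sigma_\lambda$. A nonempty closed subvariety of a projective variety has nonzero class, so (i) and (ii) follow.

If \eqref{eq.cond} fails, the triples admitting a solution lie in a proper algebraic subset, whose real points have empty interior. If it holds, (i) shows that the map
\[
\HH_{(F_0,G_0)}\times\CC^{m\times p}\times\CC^{p\times n}\to\CC^{m\times n}\times\CC^{p\times n},\qquad (K,K_0,H)\mapsto(K-K_0H,H),
\]
is dominant. Its source is irreducible and has Zariski dense real points, by Remark \ref{re.ext}. So it is a submersion at some smooth real point, and the image of the real points has nonempty interior. The last assertion holds because nonreal solutions come in conjugate pairs.
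\end{pf}

In two cases the criterion takes a closed form. Let $p_{\min}$ be the least $p$ satisfying \eqref{eq.cond}.

\begin{corollary}
\begin{itemize}
\item[(i)] If $d=(n)$ and $k_m\ge1$, then $p_{\min}=\lceil n/m\rceil$.
\item[(ii)] Let $m=2$ and $k\prec d=(d_1,d_2)$. If $k=d$, then $p_{\min}=n$. Otherwise $p_{\min}=\lceil N/2\rceil$. In the latter case, if $N=2p$ and $h=(d_1-d_2)/2$, the generic number of complex gains is
\[
\sum_{j=1}^{k_2-d_2}\frac1h\binom hj\binom h{j-1}.
\]
\end{itemize}
\end{corollary}

\begin{pf}
(i) All the tableaux are single boxes and $|\lambda|=n$, so $mp\ge n$ is necessary. Conversely, if $mp\ge n$, choose a partition $\lambda$ of $n$ with $m$ positive parts and $\lambda_1\le p$. Take the Yamanouchi word $m^{\lambda_m}\cdots2^{\lambda_2}1^{\lambda_1}$ and apply Remark \ref{re.sort}. After $t$ boxes have been read, the last one having entry $a$, we have $\mu=(1^{a-1},t-a+1,0^{m-a})$. So the type is $(n-m+1,1^{m-1})$, which majorizes $k$.

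(ii) There are $d_2$ tableaux of size $2\times2$. Each has no unmatched letters and has $f_T=\pi^2$, which adds $(1,1)$ to $\mu$. The remaining $d_1-d_2$ boxes form a word in $1$ and $2$. By Remark \ref{re.sort}, a box increases the larger entry of $\mu$, unless it is a $2$ immediately followed by a $1$, in which case it increases the smaller. So $k\prec\kappa(\uT)$ says that this word has at most $k_2-d_2$ factors $21$.

If $k=d$, the only such Yamanouchi word is $1\cdots1$, and $\lambda_1=d_1+d_2=n$. Otherwise all the words $2^b1^a$ with $a\ge b$ and $a+b=d_1-d_2$ are allowed, and the least value of $\lambda_1$ is $2d_2+\lceil(d_1-d_2)/2\rceil=\lceil N/2\rceil$. Finally, Yamanouchi words of content $(h,h)$ with $j$ factors $21$ are Dyck paths with $j$ peaks, and these are counted by the Narayana numbers.
\end{pf}

\begin{example}{\rm
Let $n=8$, $m=p=4$ and $\alpha_7=\alpha_8=s^4$. Then $w=(2,2,2,2)$ and $N=16=mp$. Write a tableau by its rows, and $f$ as $[f(1),\dots,f(4)]$. There are six Yamanouchi sequences of content $(4,4,4,4)$. All have $T_1=33/44$ and $T_4=11/22$, and their other members are as follows.
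\[
\begin{array}{cc|cc|c}
T_2&T_3&f_{T_2}&f_{T_3}&\kappa(\uT)\\\hline
33/44&11/22&[1,2,7,8]&[5,6,3,4]&(3,3,1,1)\\
23/44&11/23&[1,3,6,8]&[5,3,6,4]&(3,2,2,1)\\
22/44&11/33&[1,6,3,8]&[5,2,7,4]&(3,2,2,1)\\
13/24&13/24&[4,3,6,5]&[4,3,6,5]&(2,2,2,2)\\
12/24&13/34&[4,6,3,5]&[4,2,7,5]&(2,2,2,2)\\
11/22&33/44&[5,6,3,4]&[1,2,7,8]&(2,2,2,2)
\end{array}
\]
By Theorem \ref{th.output}, a generic plant has six complex gains if $k=(2,2,2,2)$, three if $k=(3,2,2,1)$, one if $k=(3,3,1,1)$, and none for any other $k$. In particular it has none for $k=(4,2,1,1)$, although $(4,2,1,1)\prec(4,4)$. In the second and third cases a generic real plant has a real gain.

Every other nilpotent class of index at most $4$ has $N>16$, so it cannot be assigned to a generic plant. These numbers therefore count all the solutions of $(F+GK_0H)^4=0$.}\hfill$\Box$
\end{example}

\section{Conclusions}

For every controllable complex pair with $m\ge2$ and every similarity class, the cohomology class of the closure of $\HH_{(F,G)}$ is given by a Littlewood--Richardson rule restricted by inequalities of Rosenbrock type. This settles the general pole assignment problem by complex static output feedback for the generic plant with any prescribed controllability indices.

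The application to output feedback has limits. Genericity within $\Sigma_{k,p}$ cannot be dropped: if $F$ already has the prescribed invariant polynomials, the zero gain works for every $H$. Over the reals, \eqref{eq.cond} gives an open set of solvable plants, not necessarily a dense one. Dynamic compensators, and plants whose observability indices are prescribed as well, have not been treated.

\end{document}
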